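\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hr}{\par\noindent\rule{\linewidth}{0.8pt}\par}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{The oracle complexity of nonconvex min-max problems\\ that are only weakly or piecewise concave}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the dimension-free complexity of finding $\delta$-stationary points, for small $\delta$, of composite min-max problems that are smooth and weakly convex in the outer variable but not concave in the inner one. The oracle returns a global solution of the quadratically regularized inner problem, and the composite term is treated as known. If the inner function is $m_y$-weakly concave on a compact convex set, the complexity is $\Theta(\delta^{-3})$ when $m_y$ is below a constant multiple of $\delta^2$. Once $m_y$ exceeds a larger constant multiple, it is $\Theta(\delta^{-4})$, the same as with no concavity at all. This answers a question of Kong and Monteiro. For fixed $m_y>0$, two nonconcave directions already force the order $\delta^{-4}$, while a single known one allows $\cO(\delta^{-18/5})$. If instead the inner function is concave on each of $N$ convex sets that make up its domain, and the oracle names the set containing its answer, the complexity is $\Theta(\min\{\sqrt N\delta^{-3},\delta^{-4}\})$. The upper bounds are attained by a deterministic smoothing scheme built on an accelerated bundle method. The lower bounds hold for randomized algorithms, even if they may add arbitrary lower semicontinuous penalties to the inner problem.
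\end{abstract}

\section{Introduction}

The goal of this paper is to determine how much concavity is needed to speed up the search for approximate stationary points of
\begin{equation}\label{eq:prb}
\min_{x\in X}\{\hat p(x):=p(x)+h(x)\},\qquad p(x):=\max_{y\in Y}\Phi(x,y).
\end{equation}
Here $h$ is closed and convex, $Y$ is compact with diameter at most $D_y$, and the initial objective gap is at most $\Delta$. Each $\Phi(\cdot,y)$ is $m$-weakly convex, and $\nabla_x\Phi$ is $L_x$-Lipschitz in $x$ and $L_y$-Lipschitz in $y$. A point $x\in X$ is called \emph{$\delta$-stationary} if
\begin{equation}\label{eq:stat}
\text{there is }\hat x\in X\text{ with}\quad \|\hat x-x\|\le\delta/m,\qquad \dist(0,\partial\hat p(\hat x))\le\delta .
\end{equation}
The function $h$ is known. The pair $(\Phi,Y)$ is seen through an oracle that evaluates $\Phi$ and $\nabla_x\Phi$ and, for any $x\in X$, center $y^c$, and $\lambda>0$, returns a global solution of
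\begin{equation}\label{eq:res}
\max_{y\in Y}\Big\{\lambda\Phi(x,y)-\tfrac12\|y-y^c\|^2\Big\}.
\end{equation}

When $Y$ is convex and $\Phi(x,\cdot)$ is concave, Kong and Monteiro \cite{KM} use this oracle to smooth $p$ and obtain a $\delta$-stationary point in $\cO(\delta^{-3})$ calls. Subgradient methods, which need no concavity, take $\cO(\delta^{-4})$ calls \cite{DD,JNJ}. The paper \cite{KM} ends by asking whether a similar smoothing scheme exists when $\Phi(x,\cdot)$ is only $m_y$-weakly concave.

We study this relaxation together with a second one. We assume that $Y$ is a union of $N$ convex sets, that $\Phi(x,\cdot)$ is $m_y$-weakly concave on each of them, and that the oracle names a set containing its answer. The question in \cite{KM} is the case $N=1$. The results are expressed through the dimensionless quantities
\begin{equation}\label{eq:nk}
n:=\frac{L_yD_y}{\delta},\qquad \bar n:=\max\Big\{n,\frac{L_x}{m}\Big\},\qquad \kappa:=\frac{m\,m_yD_y^2}{\delta^2}.
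\end{equation}

\begin{theorem}\label{thm:main}
There is a universal constant $C_*$ with the following property. If $n\ge\max\{C_*,L_x/m\}$ and $m\Delta\ge C_*\delta^2$, then the deterministic and the randomized oracle complexity of finding a $\delta$-stationary point, under assumptions (A0)--(A4) of Subsection~\ref{sub:asmp}, are both
\[
\Theta\Big(\frac{m\Delta}{\delta^2}\min\{\sqrt N\,n,\ n^2\}\Big)\quad\text{if }\kappa\le\frac1{24},
\qquad\qquad
\Theta\Big(\frac{m\Delta}{\delta^2}\,n^2\Big)\quad\text{if }\kappa\ge C_*.
\]
The implied constants are universal.
\end{theorem}

The first consequence concerns weak concavity. The complexity does not deteriorate gradually with $m_y$: changing $m_y$ by a constant factor multiplies it by the order of $n$. For fixed $m_y>0$ and small $\delta$, no method improves on the order $\delta^{-4}$. We also show that this remains true when $\Phi(x,\cdot)$ fails to be concave in only two directions, whereas one known nonconcave direction allows $\cO(\delta^{-18/5})$ calls.

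The second consequence is that smoothing does survive a different kind of nonconcavity. With $N$ concave pieces the smoothed function is still nonsmooth, and a call reveals only a piece that attains the maximum. Nevertheless the price is only a factor $\sqrt N$. The method behind this bound keeps one aggregated cut per piece and weights the cuts with a logarithmic barrier. The barrier makes every violated cut yield a fixed amount of progress, however small the weight of its piece.

\medskip
\emph{Related works.} For concave $\Phi(x,\cdot)$, smoothing goes back to \cite{Nes}, and bounds of order $\delta^{-3}$, in some cases with logarithmic factors, appear in \cite{KM,LJJ,OLR}. Matching lower bounds for gradient oracles are given in \cite{PZL,WGY}, and for randomized algorithms with derivative oracles in \cite{GX}. These oracles do not solve \eqref{eq:res}.

Without concavity, \cite{JNJ} obtains $\cO(\delta^{-4})$ for Lipschitz $\Phi$ from a maximization oracle, following \cite{DD}. The order $\delta^{-4}$ is optimal for general weakly convex functions and deterministic methods with a subdifferential oracle \cite{LP}. That result does not settle the present question, since \eqref{eq:res} can beat a subdifferential oracle, as the concave case shows. The paper \cite{OBR} treats nonconcave problems in which $Y$ is small relative to $\delta$, and our regime $N=1$, $\kappa\le1/24$ is of a similar nature.

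For the maximum of $N$ Lipschitz convex functions that are $\cO(1/\eps)$-smooth, \cite{CJJS} gives a randomized method with $\tilde\cO(N\eps^{-2/3}+\sqrt N\eps^{-1})$ queries to individual pieces. This is the closest earlier appearance of the factor $\sqrt N$ that we know of. Our method is deterministic and sees only the largest piece. Bundle methods for piecewise smooth functions are analyzed in \cite{ZS}, with bounds linear in the number of pieces.

Several of our ingredients are known. The upper bound uses inexact accelerated proximal points \cite{Gul,MS}, bundle aggregation \cite{Kiw}, barrier centering of cuts \cite{GV}, and an update modeled on dual coordinate ascent \cite{SZ}. Paying for warm starts with the progress of the outer method is in the spirit of \cite{RECAPP}. The lower bounds combine the max function of \cite{NY}, nonconvex chains \cite{CDHS}, and the flat zones and random rotations of \cite{WS}.

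\medskip
\emph{Organization of the paper.} Section~\ref{sec:prelim} states the assumptions and the property of smoothing that we use. Section~\ref{sec:upper} presents the bundle method and the upper bounds. Section~\ref{sec:lower} proves the lower bounds and Theorem~\ref{thm:main}. Section~\ref{sec:concl} lists what remains open.

\subsection{Notation and basic definitions}

All spaces are finite-dimensional and Euclidean, and $\mathbb B(z,R)$ is a closed ball. We write $[N]:=\{1,\dots,N\}$, $s^+:=\max\{s,0\}$, and $s^-:=\max\{-s,0\}$. A function $g$ is $m$-weakly convex if $g+m\|\cdot\|^2/2$ is convex, and then $\partial g(x):=\partial(g+m\|\cdot\|^2/2)(x)-mx$. It is weakly concave if $-g$ is weakly convex. In theorems and proofs, $\cO(\cdot)$ hides only universal constants.

\subsection{Motivating applications}

Piecewise concavity arises when an adversary makes a discrete choice together with a continuous one. In robust optimization, the uncertainty set may be a union of $N$ convex clusters. In power control, a jammer may have to select one of $N$ groups of channels before dividing its power among them. Low-rank weak concavity arises when a concave payoff is perturbed by a smooth function of a few linear statistics of $y$.

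\section{Preliminaries}\label{sec:prelim}

This section has two subsections. The first fixes the problem class and the oracle. The second shows what quadratic smoothing achieves without concavity.

\subsection{Assumptions and oracle model}\label{sub:asmp}

An initial pair $(z_0,y_0)\in X\times Y$ is given, and we assume the following.
\begin{itemize}
\item[(A0)] $h$ is proper, closed, and convex with domain $X$, and $Y$ is compact with diameter at most $D_y>0$.
\item[(A1)] $\Phi$ and $\nabla_x\Phi$ are continuous on $\Omega\times Y$ for some open set $\Omega\supseteq X$.
\item[(A2)] For some $L_x\ge m>0$ and $L_y>0$, each $\Phi(\cdot,y)$ is $m$-weakly convex on $X$, and
\[
\|\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y')\|\le L_x\|x-x'\|+L_y\|y-y'\|\qquad(x,x'\in X,\ y,y'\in Y).
\]
\item[(A3)] $\hat p(z_0)-\inf_X\hat p\le\Delta$.
\end{itemize}
These conditions involve no concavity. We supplement them with one of the next two.
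\begin{itemize}
\item[(A4)] $Y=Y_1\cup\dots\cup Y_N$ with each $Y_i$ convex, and $\Phi(x,\cdot)$ is $m_y$-weakly concave on each $Y_i$ for every $x\in X$.
\item[(A5)] $Y$ is convex and, for a known orthogonal projector $\mathsf P$ of rank $r$, the function $\Phi(x,\cdot)-m_y\|\mathsf P\cdot\|^2/2$ is concave for every $x\in X$.
\end{itemize}
We refer to $r$ as the number of nonconcave directions. Note that (A5) implies (A4) with $N=1$.

An \emph{oracle call} at $x\in X$ either solves \eqref{eq:res} or takes a prescribed $y$, reporting if $y\notin Y$. It returns $y$, $\Phi(x,y)$, $\nabla_x\Phi(x,y)$ and, under (A4), an index $i$ with $y\in Y_i$. Algorithms know $h$ and the constants above, and computations that do not involve $(\Phi,Y)$ are free. In this last respect our count differs from that of \cite{KM}, which also charges for resolvents of $h$.

The deterministic complexity is the least number of calls with which some algorithm outputs a $\delta$-stationary point on every instance, in every dimension. For the randomized complexity, success is required with probability at least $1/2$. Condition \eqref{eq:stat} is the directional stationarity of \cite{KM}, with the distance scaled by $1/m$.

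\subsection{Smoothing without concavity}

Set
\[
\eps:=\frac{\delta^2}{24m},\qquad \xi:=\frac{D_y^2}{2\eps},\qquad R:=\frac\delta m,\qquad
p_\xi(x):=\max_{y\in Y}\Big\{\Phi(x,y)-\frac{\|y-y_0\|^2}{2\xi}\Big\}.
\]
Then $p-\eps\le p_\xi\le p$. For $z\in X$, define
\[
\phi(x,y):=\Phi(x,y)-\frac{\|y-y_0\|^2}{2\xi}+m\|x-z\|^2,\qquad f_z:=\max_{y\in Y}\phi(\cdot,y)=p_\xi+m\|\cdot-z\|^2 .
\]
One oracle call at $x$ gives a maximizer $y$ of $\phi(x,\cdot)$, and hence the affine function
\[
\ell:=\phi(x,y)+\ip{\nabla_x\phi(x,y)}{\cdot-x},
\]
which we call a \emph{cut at $x$}.

\begin{lemma}\label{lem:cut}
Assume (A0)--(A2). Let $\ell,\ell'$ be cuts at $x,x'\in X\cap\mathbb B(z,R)$, with maximizers $y,y'$.
\begin{itemize}
\item[(a)] We have $\ell\le f_z$ on $X$, $\ell(x)=f_z(x)$, and $\|\nabla\ell-\nabla\ell'\|\le G:=7\bar n\delta$.
\item[(b)] Suppose that $\bar y:=(y+y')/2$ lies in $Y$ and that, for some $\eta\ge0$,
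\begin{equation}\label{eq:mid}
\Phi(x,y)+\Phi(x,y')-2\Phi(x,\bar y)\le\frac{\|y-y'\|^2}{8\xi}+\eta .
\end{equation}
Then $\|\nabla\ell-\nabla\ell'\|^2\le114\,m\bar n^2\,[f_z(x)-\ell'(x)+\eta]$.
\end{itemize}
\end{lemma}

\begin{proof}
Each $\phi(\cdot,y)$ is $m$-strongly convex, and (A2) gives
\begin{equation}\label{eq:dg}
\|\nabla\ell-\nabla\ell'\|\le3L_x\|x-x'\|+L_y\|y-y'\|.
\end{equation}
This proves (a). For (b), inequality \eqref{eq:mid} and the parallelogram law yield
\[
\phi(x,y)+\phi(x,y')-2\phi(x,\bar y)\le\eta-\frac{\|y-y'\|^2}{8\xi}.
\]
Since $\phi(x,\bar y)\le\phi(x,y)=f_z(x)$, we get $f_z(x)-\phi(x,y')+\eta\ge\|y-y'\|^2/(8\xi)$. Strong convexity gives $\phi(x,y')-\ell'(x)\ge m\|x-x'\|^2/2$. Adding these two inequalities and applying the Cauchy--Schwarz inequality to \eqref{eq:dg} proves the claim with the constant $8\xi L_y^2+18L_x^2/m\le(96+18)m\bar n^2$.
\end{proof}

Part (b) is the usual cocoercivity inequality of a smooth convex function. Here it is available only for cuts whose maximizers are joined by a nearly concave segment.

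\section{Upper complexity bounds}\label{sec:upper}

The first subsection develops a method for convex problems whose cuts behave as in Lemma~\ref{lem:cut}. The second applies it to \eqref{eq:prb}.

\subsection{An accelerated barrier bundle method}

Consider $F_*:=\min\{F:=f+\psi\}$ under the following assumptions.
\begin{itemize}
\item[(P1)] $\psi$ is a known closed convex function with $z\in\dom\psi\subseteq\mathbb B(z,R)$, and $f$ is convex and Lipschitz on $\dom\psi$.
\item[(P2)] A call at $x\in\dom\psi$ returns a label in $[N]$ and a cut, that is, an affine $\ell$ with $\ell\le f$ on $\dom\psi$ and $\ell(x)=f(x)$. The gradients of any two cuts differ by at most $G$.
\item[(P3)] For some $L>0$ and $\eta\ge0$, a cut $\ell$ at $x$ and any cut $\ell'$ with the same label satisfy
\begin{equation}\label{eq:coco}
\|\nabla\ell-\nabla\ell'\|^2\le L\,[f(x)-\ell'(x)+\eta].
\end{equation}
\end{itemize}
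By convexity, \eqref{eq:coco} persists when $\ell'$ is a convex combination of cuts with that label.

Let $\mu:=L/N$. For $a$ affine or $a=f$, define
\[
M(a;w):=\min_u\Big\{a(u)+\psi(u)+\frac\mu2\|u-w\|^2\Big\},
\]
and let $x(a;w)$ be the minimizer. If $a,b$ are affine and $x=x(a;w)$, then
\begin{equation}\label{eq:M}
b(x)-\frac{\|\nabla b\|^2}{2\mu}\le M(a+b;w)-M(a;w)\le b(x),\qquad M(f;w)-M(a;w)\le f(x)-a(x).
\end{equation}
The first inequality follows from strong convexity, and the other two by testing with $x$. Moreover, $M(a;\cdot)$ is a Moreau envelope, so it is convex with gradient $\mu(w-x)$.

\hr
\noindent\textbf{ABB method}
\hr
\noindent\textbf{Input}: $(z,R,N,L)$ as in (P1)--(P3) and a tolerance $\eps>0$.

\noindent\textbf{Output}: a point $x_J\in\dom\psi$.
\begin{itemize}
\item[(0)] Set $J=\lceil2R\sqrt{\mu/\eps}\rceil$, $\sigma=\eps/(2J)$, $\tau=\sigma/(2N)$, $x_0=w_1=z$, and $k=1$. Let $b_0$ be a cut at $z$. For $j=1,\dots,N$, obtain a cut $\ell_j$ at $x(b_{j-1};z)$ and set $b_j=\frac{j-1}{j+1}b_{j-1}+\frac2{j+1}\ell_j$. Let $I$ be the set of labels of $\ell_1,\dots,\ell_N$. Write $b_N=\sum_{i\in I}\nu_ia_i$, where $a_i$ is a convex combination of cuts with label $i$.
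\item[(1)] With $a_\nu:=\sum_{i\in I}\nu_ia_i$, replace $\nu$ by the maximizer over the unit simplex of
\[
\Pi:=M(a_\nu;w_k)+\tau\sum_{i\in I}\log(N\nu_i).
\]
Obtain a cut $\ell$ and a label $i$ at $x=x(a_\nu;w_k)$.
\item[(2)] If $f(x)-a_\nu(x)>\sigma$, go to (3). Otherwise set $x_k=x$, and stop if $k=J$. If $k<J$, set $w_{k+1}=x_k+\beta_k(x_k-x_{k-1})$ with $\beta_k=\frac{k-1}{k+2}$, increase $k$ by one, and go to (1).
\item[(3)] If $i\notin I$, add $i$ to $I$ and set $a_i=\ell$. Otherwise replace $a_i$ by $(1-s)a_i+s\ell$, where $s=1/(2+2N\nu_i)$. Go to (1).
\end{itemize}
\hr

We call an iteration \emph{serious} if it defines some $x_k$. The two cases of step 3 are called an \emph{insertion} and an \emph{averaging step}. Step 0 is a conditional gradient method on the dual of the first proximal subproblem. The maximization in step 1 is a concave problem in at most $N$ variables and makes no oracle call.

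The first lemma tracks the potential $\Pi$ while the center is fixed.

\begin{lemma}\label{lem:null}
Assume (P1)--(P3) with $\eta\le\eps/(4J)$.
\begin{itemize}
\item[(a)] After step 0, $\Pi\ge F_*-2G^2/L-N\tau$.
\item[(b)] An averaging step increases $\max_\nu\Pi$ by at least $\tau/4$.
\item[(c)] An insertion decreases $\max_\nu\Pi$ by at most $G^2/(8NL)+2\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $r_j:=M(f;z)-M(b_j;z)$. By \eqref{eq:M} and (P2),
\[
r_j\le\frac{j-1}{j+1}\,r_{j-1}+\frac{2G^2}{\mu(j+1)^2}.
\]
Multiplying by $j(j+1)$ and summing gives $r_N\le2G^2/(\mu N)=2G^2/L$. Also $M(f;z)\ge F_*$. The weight of $\ell_j$ in $b_N$ is $2j/(N(N+1))\ge j/N^2$, and different labels contain different cuts. Hence
\[
\sum_{i\in I}\log(N\nu_i)\ge\sum_{j=1}^N\log(j/N)\ge-N.
\]

(b) By \eqref{eq:M}, the partial derivative of $M(a_\nu;w_k)$ in $\nu_i$ is $a_i(x)$. The optimality condition in step 1 thus says that $a_i(x)+\tau/\nu_i$ is the same for all $i\in I$. Averaging with the weights $\nu_i$ shows that this common value is $a_\nu(x)+|I|\tau$. Since $f(x)-a_\nu(x)>\sigma=2N\tau$, the returned label satisfies
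\begin{equation}\label{eq:viol}
V:=f(x)-a_i(x)\ge N\tau+\frac\tau{\nu_i}=\frac{\tau(1+N\nu_i)}{\nu_i}.
\end{equation}
In particular, $V\ge N\tau=\eps/(4J)\ge\eta$, so \eqref{eq:coco} gives $\|\nabla\ell-\nabla a_i\|^2\le2LV$. Keep $\nu$ fixed and apply \eqref{eq:M} with $b=s\nu_i(\ell-a_i)$. The increase in $\Pi$ is at least
\[
s\nu_iV-\frac{s^2\nu_i^2LV}{\mu}=s\nu_iV(1-sN\nu_i)\ge\frac{s\nu_iV}2\ge\frac\tau4,
\]
where the last inequality uses \eqref{eq:viol} and the choice of $s$.

(c) Give the new cut the weight $s=1/(2N)$ and multiply the old weights by $1-s$. Since $\ell(x)\ge a_\nu(x)$, \eqref{eq:M} shows that $M$ decreases by at most $s^2G^2/(2\mu)=G^2/(8NL)$. The sum of logarithms decreases by at most $-N\log(1-s)+\log2\le2$.
\end{proof}

The next lemma concerns serious iterations. Define
\[
e_k:=F(x_k)-F_*,\qquad v_k:=\mu(w_k-x_k),\qquad E:=e_0+\eps/2.
\]

\begin{lemma}\label{lem:serious}
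For every $k\le J$ for which $x_k$ has been generated,
\begin{itemize}
\item[(a)] $e_k\le2\mu R^2/k^2+k\sigma$;
\item[(b)] $e_k+\sum_{j\le k}\|v_j\|^2/(2\mu)\le E$;
\item[(c)] $\sum_{j\le k}\ip{v_j}{w_j-w_{j+1}}\le4E$ if $k<J$.
\end{itemize}
\end{lemma}

\begin{proof}
At a serious iteration, $v_k\in\partial(a_\nu+\psi)(x_k)$ and $f(x_k)-a_\nu(x_k)\le\sigma$. As $a_\nu\le f$, it follows that
\begin{equation}\label{eq:sub}
F(x_k)-F(u)\le\ip{v_k}{x_k-u}+\sigma\qquad\forall u .
\end{equation}

(a) Let $x_*$ minimize $F$. Put $t_k:=(k+1)/2$, $u_0:=z$, and $u_k:=x_{k-1}+t_k(x_k-x_{k-1})$. The definition of $w_k$ gives $u_k=u_{k-1}-t_kv_k/\mu$. Combining \eqref{eq:sub} at $u=x_{k-1}$ and $u=x_*$ with weights $t_k(t_k-1)$ and $t_k$, we obtain
\begin{align*}
t_k^2e_k-t_k(t_k-1)e_{k-1}&\le t_k\ip{v_k}{u_k-x_*}+t_k^2\sigma\\
&\le\frac\mu2\big(\|u_{k-1}-x_*\|^2-\|u_k-x_*\|^2\big)+t_k^2\sigma .
\end{align*}
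Now sum, using $t_1=1$ and $t_k(t_k-1)\le t_{k-1}^2$.

(b) Let $d_k:=x_k-x_{k-1}$, $d_0:=0$, and $\beta_0:=0$. Then $\beta_{k-1}d_{k-1}=d_k+v_k/\mu$. Squaring this identity and using \eqref{eq:sub} gives
\[
e_k-e_{k-1}-\sigma\le\ip{v_k}{d_k}\le\frac\mu2\big(\|d_{k-1}\|^2-\|d_k\|^2\big)-\frac{\|v_k\|^2}{2\mu}.
\]
Summing proves (b), because $k\sigma\le\eps/2$.

(c) By \eqref{eq:sub},
\[
\ip{v_j}{w_j-w_{j+1}}=\frac{\|v_j\|^2}\mu-\beta_j\ip{v_j}{d_j}\le\frac{\|v_j\|^2}\mu+\beta_j(e_{j-1}-e_j)+\sigma .
\]
The first terms add up to at most $2E$ by (b), and the last terms to at most $E$. The $\beta_j$ are nondecreasing and lie in $[0,1]$, and $0\le e_j\le E$. Summation by parts therefore bounds the sum of the middle terms by $\sum_j(\beta_j-\beta_{j-1})e_{j-1}\le E$.
\end{proof}

\begin{proposition}\label{prop:abb}
Assume (P1)--(P3) with $\eta\le\eps/(4J)$. Then the ABB method stops with $F(x_J)-F_*\le\eps$, and its number of calls is
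\[
\cO\Big(NJ\Big[1+\frac{F(z)-F_*+G^2/L}{\eps}\Big]\Big).
\]
\end{proposition}

\begin{proof}
Since $\log t\le t$, we always have $\Pi\le M(f;w_k)+N\tau$. There are at most $N$ insertions, so Lemma~\ref{lem:null} shows that the method stops. Lemma~\ref{lem:serious}(a) gives the accuracy.

At termination, $M(f;w_J)\le F(x_J)+\|v_J\|^2/(2\mu)$, so Lemma~\ref{lem:serious}(b) gives $\Pi\le F_*+E+N\tau$. By convexity of $M(a_\nu;\cdot)$, moving the center from $w_k$ to $w_{k+1}$ lowers $\Pi$ by at most $\ip{v_k}{w_k-w_{k+1}}$. All such moves together lower it by at most $4E$. With Lemma~\ref{lem:null}, it follows that the number of averaging steps is at most
\[
\frac4\tau\Big(5E+\frac{3G^2}L+4N\tau\Big).
\]
There are at most $2N+J+1$ other calls, and $\tau=\eps/(4NJ)$.
\end{proof}

\subsection{A smoothing scheme for min-max problems}

For $z\in X$, let $\psi_z$ be the sum of $h$ and the indicator of $\mathbb B(z,R)$, and let $F_z:=f_z+\psi_z$.

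\hr
\noindent\textbf{ABB-S scheme}
\hr
\noindent\textbf{Input}: $(z_0,y_0)$, a tolerance $\delta$, a rule for labeling cuts, and a pair $(N,L)$.

\noindent\textbf{Output}: a point $z_t\in X$.
\begin{itemize}
\item[(0)] Set $t=0$.
\item[(1)] Apply the ABB method to $(f_{z_t},\psi_{z_t})$ with input $(z_t,R,N,L,\eps)$, and call its output $z_{t+1}$.
\item[(2)] If $F_{z_t}(z_{t+1})\ge F_{z_t}(z_t)-\eps$, output $z_t$. Otherwise increase $t$ by one and go to (1).
\end{itemize}
\hr

The labels and the pair $(N,L)$ depend on the concavity assumption. They are specified in the next proof.

\begin{theorem}\label{thm:upper}
Assume (A0)--(A3) and let $\delta>0$. With suitable input, the ABB-S scheme outputs a $\delta$-stationary point after $\cO\big((1+m\Delta/\delta^2)\,\mathcal C\big)$ oracle calls, where
\begin{itemize}
\item[(a)] $\mathcal C=\bar n^2$ with no further assumption;
\item[(b)] $\mathcal C=\sqrt N\,\bar n$ if (A4) holds and $\kappa\le1/24$;
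\item[(c)] $\mathcal C=\bar n+\kappa^{1/5}\bar n^{6/5}$ if (A5) holds with $r=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Conditions (P1) and (P2) hold by (A0)--(A2) and Lemma~\ref{lem:cut}(a). We first arrange, in each case, that (P3) holds with $\eta\le\eps/(4J)$, that $G^2/L=\cO(\eps)$, and that $NJ=\cO(\mathcal C)$.

For (a), give all cuts the same label. Take $L=4G^2/\eps$, $\eta=\eps/4$, and the input parameter $N=\lceil4LR^2/\eps\rceil=\cO(\bar n^2)$. Then (P3) follows from (P2), and $J=1$.

For (b) and (c), take $L=114m\bar n^2$, so that $G^2/L\le24\eps$. We may assume that the number $N$ of labels is at most $\bar n^2$, since otherwise (a) gives the claim. As $LR^2/\eps=2736\,\bar n^2$, we then have $J\le106\,\bar n/\sqrt N$.

In case (b), use the labels returned by the oracle. For $y,y'\in Y_i$, the left side of \eqref{eq:mid} is at most $m_y\|y-y'\|^2/4$. The condition $\kappa\le1/24$ means $m_y\le1/(2\xi)$. Hence Lemma~\ref{lem:cut}(b) gives (P3) with $\eta=0$.

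In case (c), let the unit vector $e$ span the range of $\mathsf P$. Divide $[-D_y,D_y]$ into $N$ equal intervals, and label a cut by an interval that contains $\ip e{y-y_0}$. For equal labels, the left side of \eqref{eq:mid} is at most
\[
\frac{m_y}4\ip e{y-y'}^2\le\frac{m_yD_y^2}{N^2}=\frac{24\kappa\eps}{N^2}=:\eta .
\]
Thus $\eta\le\eps/(4J)$ holds for $N=\max\{1,\lceil(11000\,\kappa\bar n)^{2/5}\rceil\}$, and then $NJ=\cO(\sqrt N\bar n)=\cO(\mathcal C)$.

We now count calls. Let $\hat p_\xi:=p_\xi+h$, so that $\hat p_\xi(z_0)-\inf\hat p_\xi\le\Delta+\eps$. Every iteration but the last lowers $\hat p_\xi$ by more than $\eps$, so there are at most $2+\Delta/\eps$ iterations. Moreover,
\[
F_{z_t}(z_t)-\min F_{z_t}\le F_{z_t}(z_t)-F_{z_t}(z_{t+1})+\eps\le\hat p_\xi(z_t)-\hat p_\xi(z_{t+1})+\eps .
\]
These initial gaps therefore add up to $\cO(\Delta+\eps)$. Proposition~\ref{prop:abb} gives $\cO(NJ(1+\Delta/\eps))$ calls in total.

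Finally, let $z$ be the output. Let $\hat x$ minimize the $m$-strongly convex function $g:=\hat p+m\|\cdot-z\|^2$ over $\mathbb B(z,R)$. The stopping test gives $F_z(z)\le\min F_z+2\eps$. Together with $p-\eps\le p_\xi\le p$, this yields
\[
\frac m2\|\hat x-z\|^2\le g(z)-g(\hat x)\le3\eps .
\]
Hence $\|\hat x-z\|\le\delta/(2m)<R$, and $\hat x$ minimizes $g$ globally. Thus $2m(z-\hat x)\in\partial\hat p(\hat x)$, which proves \eqref{eq:stat}.
\end{proof}

Two remarks follow. First, when all other parameters are fixed, the bound in (c) is $\cO(\delta^{-18/5})$. Second, the scheme invokes \eqref{eq:res} only with $(y^c,\lambda)=(y_0,\xi)$, and it works however the oracle breaks ties.

\section{Lower complexity bounds}\label{sec:lower}

The lower bounds hold for a stronger \emph{penalized oracle}. Its input is a point $x\in X$ and any lower semicontinuous function $\pi$ with values in $(-\infty,\infty]$. It finds the lexicographically first maximizer $y$ of $\Phi(x,\cdot)-\pi$ over $Y$ and returns the same data as before, or it reports that $\pi\equiv\infty$ on $Y$. Both \eqref{eq:res} and evaluation at a prescribed point are special cases.

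\begin{theorem}\label{thm:lower}
There are universal constants $c,C_1>0$ with the following property. Let $n\ge C_1$ and $m\Delta\ge C_1\delta^2$. Under (A0)--(A3), the randomized complexity with the penalized oracle is at least $c\,(m\Delta/\delta^2)\,\mathcal C$, where
\begin{itemize}
\item[(a)] $\mathcal C=\min\{\sqrt N\,n,\ n^2\}$ under (A4) with $m_y=0$;
\item[(b)] $\mathcal C=\min\{(\kappa/C_1)^{r/2},\ n^2\}$ under (A5) with $r\ge1$ and $\kappa\ge C_1$.
\end{itemize}
This holds even if $L_x=m$ and $h$ is the indicator of a Euclidean ball.
\end{theorem}

The proof occupies three subsections. The first builds a hard function, the second writes it as a maximum in two ways, and the third bounds the information obtained per call.

\subsection{A hard max function}

Fix positive integers $T,N,\rho$, and let $K:=N\rho$. Coordinates are indexed by \emph{nodes} $v=(t,i,l)\in[T]\times[N]\times[\rho]$. We call $t$ the \emph{stage}, $i$ the \emph{group}, and $l$ the \emph{depth} of $v$. The nodes with a given $(t,i)$ form a \emph{chain}, and the parent of $v$ is $v':=(t,i,l-1)$ when $l>1$.

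Fix a nondecreasing $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$, and let $H(s):=\int_{-\infty}^s\theta$. With the conventions $S_0:=K$ and $S_{T+1}:=0$, define
\begin{align*}
S_t(x)&:=\sum_{v\text{ in stage }t}\theta(x_v/K),\\
P_0(x)&:=\sum_{t=1}^T\Big[-32S_t(x)+\sum_{v\text{ in stage }t}H\Big(\frac{16S_{t+1}(x)-x_v}K\Big)\Big],\\
c_v(x)&:=16S_{t-1}(x)-8K-l-x_v\qquad\text{for }v=(t,i,l),\\
P(x)&:=P_0(x)+\max\big\{0,\ \max_vc_v(x)\big\}.
\end{align*}
The pieces $c_v$ push the coordinates of a stage upward once most of the previous stage is large. The terms with $H$ create a large gradient when many coordinates are very negative or lag behind the next stage.

\begin{lemma}\label{lem:hard}
The following statements hold.
\begin{itemize}
\item[(a)] The Hessians of $P_0$ and $c_v$ have norm $\cO(K^{-2})$, and $\|\nabla S_t\|=\cO(K^{-1/2})$. The function $P$ is Lipschitz, and $P(0)-\inf P\le40KT$.
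\item[(b)] There is $\bar R=\bar R(K,T)$ with the following property. Let $U$ have $TK$ orthonormal columns, and let $\hat P$ be the sum of $P(U^\top\cdot)$ and the indicator of $\mathbb B(0,\bar R)$. If $|(U^\top z)_v|<1/4$ throughout stage $T$, then
\[
\dist(0,\partial\hat P(\hat z))>\frac1{4\sqrt K}\qquad\text{for all }\hat z\in\mathbb B(0,\bar R)\cap\mathbb B(z,K^{3/2}/8).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $S_t$ is separable and depends only on stage $t$. Hence $\|\nabla S_t\|=\cO(K^{-1/2})$ and $\|\nabla^2S_t\|=\cO(K^{-2})$. Along a direction $e$, the second derivative of the $H$-terms of stage $t$ is at most
\[
\cO(K^{-2})\sum_{v\text{ in stage }t}\big(\ip{\nabla S_{t+1}}e^2+e_v^2\big)+16\,|e^\top\nabla^2S_{t+1}e|
\]
in absolute value. This is $\cO(K^{-2})$ times the squared norm of $e$ on stages $t$ and $t+1$. Summing over $t$ gives the Hessian bounds. The gradients of $P_0$ and $c_v$ are bounded, $P(0)\le8K$, and $P\ge-32KT$.

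(b) Let $x:=U^\top\hat z$, and evaluate all functions at $x$. If $S_T\ge K/2$, then at least $K/2$ coordinates of stage $T$ exceed $K/2$. This would give $\|\hat z-z\|\ge\sqrt{K/2}\,K/4>K^{3/2}/8$. Hence $S_T<K/2$.

Every $g\in\partial P(x)$ has the form $\nabla P_0+\sum_v\nu_v\nabla c_v$, where $\nu\ge0$ is supported on active pieces and $\sum_v\nu_v\le1$. The sum equals one if $\max_vc_v>0$. In this expression the coefficient of $\nabla S_t\ge0$ is at most $-32+16+16=0$. Call a node $v$ of stage $t$ \emph{steep} if $x_v\le16S_{t+1}-K$. Then
\begin{equation}\label{eq:sign}
g_v\le-\nu_v\quad\text{for all }v,\qquad g_v\le-1/K\quad\text{for steep }v .
\end{equation}
We claim that $\|g_{\mathcal I}\|\ge1/(2\sqrt K)$, where $\mathcal I:=\{v:x_v\le15K\}$. Steep nodes belong to $\mathcal I$, so the claim holds if there are at least $K/4$ of them.

Suppose there are fewer. Let $t^*\in\{0,\dots,T-1\}$ be the last index with $S_{t^*}\ge K/2$. If $S_{t+1}\ge K/2$, then all nodes of stage $t$ with $x_v\le7K$ are steep, and so $S_t\ge3K/4$. By backward induction, $S_t\ge3K/4$ for all $t<t^*$.

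Take $t=t^*$ if $S_{t^*}<3K/4$, and $t=t^*+1$ otherwise. Then $S_{t-1}\ge3K/4$ and $S_t<K$. Some node of stage $t$ thus has $x_v<K$ and $c_v\ge2K$. Consequently $\sum_v\nu_v=1$, and every active node $v$, say of stage $s$, satisfies
\[
x_v\le16S_{s-1}-10K\le6K .
\]
Such a node is steep if $s<t^*$. It is also steep if $s>t^*+1$, since then $x_v\le-2K$. So there are at most $2K+K/4$ active nodes, all in $\mathcal I$. By \eqref{eq:sign}, $\|g_{\mathcal I}\|\ge\|\nu\|\ge2/(3\sqrt K)$, which proves the claim.

An element of $\partial\hat P(\hat z)$ is $Ug+\mu\hat z$ with $\mu\ge0$, where $\mu=0$ unless $\|\hat z\|=\bar R$. Suppose its norm is at most $1$. Then $\mu\le(1+\operatorname{Lip}P)/\bar R$, and
\[
\|Ug+\mu\hat z\|\ge\|(g+\mu x)_{\mathcal I}\|\ge\|g_{\mathcal I}\|-15K\mu\sqrt{TK}.
\]
The last inequality uses $g_v\le0$ and $x_v\le15K$ on $\mathcal I$. For large $\bar R$, the right side exceeds $1/(4\sqrt K)$.
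\end{proof}

\subsection{Two min-max representations}

Let $\omega(s)$ equal $0$ for $s\le-1/2$, $(s+1/2)^2/2$ for $|s|\le1/2$, and $s$ for $s\ge1/2$. Define
\[
\chi(s,q):=s\,q^+-\omega(s)\,q^- .
\]
Since $\omega(s)\ge s^+$, the function $\chi(s,\cdot)$ is concave and $\chi(s,q)\le sq^+$. Also $|\partial_s\chi(s,q)|\le|q|$, and
\begin{equation}\label{eq:flat}
\text{if }s\le-1/2,\text{ then }\chi(s,q)\le0,\text{ with equality for }q\le0 .
\end{equation}
Take $\zeta>0$ with $TK(3\rho+1)\zeta\le1$. Writing $l$ for the depth of $v$, define $\bar q_v:=-3l\zeta$ and the polytope
\[
\cQ:=\Big\{q:\ q_v\ge-(3l+1)\zeta\ \ \forall v,\quad q_v\le q_{v'}\ \text{ if }l>1,\quad\sum_{v\text{ of depth }1}q_v^+\le1\Big\}.
\]
It contains $\bar q$, the origin, and the indicator vector of each initial segment of a chain. Put $\bar c_v:=c_v$ at depth one, and $\bar c_v:=c_v-c_{v'}=x_{v'}-x_v-1$ at larger depths. We now define a function $\Psi(x,w,q)$, for $(w,q)\in W\times\cQ$, in two ways.

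\medskip
\emph{Piecewise concave representation.} Let $W$ consist of the standard basis vectors of $\R^N$, and let $W_i$ contain only the $i$th one. For $w\in W_i$, set
\begin{equation}\label{eq:repA}
\Psi(x,w,q):=P_0(x)+\sum_{v\text{ in group }i}\chi(\bar c_v(x),q_v).
\end{equation}

\emph{Weakly concave representation.} Let $\rho=1$, so that $N=K$, and let $B:=8K$. Choose $b\ge2\sqrt B$, a universal multiple of $\sqrt B$, such that the Hessian of $B\,\theta(\|\cdot\|^2/b^2)$ has norm at most $1/2$. Let $W$ be the unit ball of $\R^r$, and let $\Lambda:=16b^2K^{2/r}=\cO(K^{1+2/r})$.

A maximal $4b$-separated subset of $\sqrt\Lambda\,W$ has at least $(\sqrt\Lambda/(4b))^r=K$ points, by a volume comparison. Choose $K$ of them, $u_1,\dots,u_K$. Let $W_i$ be the set of $w\in W$ for which $u_i$ is a nearest one to $\sqrt\Lambda\,w$. With $g_i(u):=B\,\theta(\|u-u_i\|^2/b^2)$, set
\begin{equation}\label{eq:repB}
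\Psi(x,w,q):=P_0(x)+\min_{u\in\R^r}\Big\{\frac12\|u-\sqrt\Lambda\,w\|^2+\sum_{v=(t,j,1)}\chi\big(c_v(x)-g_j(u),\,q_v\big)\Big\}.
\end{equation}
Informally, $w$ selects one group, and the pieces of all other groups are lowered by $B$.

\begin{lemma}\label{lem:rep}
There is a universal $C_0\ge2$ such that, for sufficiently small $\zeta$, both representations have the following properties.
\begin{itemize}
\item[(a)] $\max_{W\times\cQ}\Psi(x,\cdot,\cdot)=P(x)$, and the maximum is attained with $\|q-\bar q\|\le2\sqrt\rho$.
\item[(b)] In \eqref{eq:repA}, $\Psi$ is concave in $q$. In \eqref{eq:repB}, $\Psi-\Lambda\|w\|^2/2$ is concave in $(w,q)$.
\item[(c)] $\nabla_x\Psi$ is $(C_0/K^2)$-Lipschitz in $x$ and $C_0$-Lipschitz in $(w,q)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $q\in\cQ$, summation by parts along any collection of chains gives
\begin{equation}\label{eq:abel}
\sum_vq_v^+\bar c_v=\sum_v\nu_vc_v\qquad\text{with }\nu\ge0,\ \sum_v\nu_v\le1,
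\end{equation}
where $\nu$ depends only on $q$. Hence $\Psi\le P$; in \eqref{eq:repB}, test with $u=\sqrt\Lambda\,w$. The value $P_0$ is attained at $q=0$. The value $P_0+c_v$, for $v$ in group $i$, is attained when $q$ is the indicator of the initial segment ending at $v$. For this, take $w\in W_i$ in \eqref{eq:repA}. In \eqref{eq:repB}, take $\sqrt\Lambda\,w=u_i$ and use $g_i(u)\le\|u-u_i\|^2/4$.

(b) Each $\chi(s,\cdot)$ is concave. After $\Lambda\|w\|^2/2$ is subtracted, \eqref{eq:repB} is a minimum of concave functions of $(w,q)$.

(c) In this part, $o(1)$ denotes a bound that tends to zero with $\zeta$ when $T,N,\rho,r$ are fixed. In \eqref{eq:repB}, the terms with $q_v^+$ contribute a Hessian in $u$ of norm at most $1/2$. The terms with $q_v^-$ have $o(1)$-Lipschitz gradient in $u$. So the inner objective is $1/4$-strongly convex. Its gradient in $u$ is Lipschitz in $(x,w,q)$ uniformly in $\zeta$, and therefore so is its minimizer.

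In both representations we thus have
\[
\nabla_x\Psi=\nabla P_0+\sum_v\big[q_v^+-\omega'(s_v)q_v^-\big]\nabla\bar c_v,
\]
where the sum runs over the nodes that appear in $\Psi$, and $s_v$ is the first argument of $\chi$. By \eqref{eq:abel} and Lemma~\ref{lem:hard}(a), the Lipschitz constant in $x$ is $\cO(K^{-2})+o(1)$.

Next, $\|\sum_va_v\nabla\bar c_v\|=\cO(\|a\|)$ for every vector $a$. Indeed, each coordinate enters the linear part of at most two of the $\bar c_v$, and each $\nabla S_t$, which has norm $\cO(K^{-1/2})$, enters at most $N\le K$ of them. For fixed $s_v$, the bracket above is $1$-Lipschitz in $q_v$. The variation of $s_v$ in \eqref{eq:repB} contributes $o(1)$.

It remains to compare different $w$ in \eqref{eq:repA}. They are at distance $\sqrt2$, and $\|\nabla_x\Psi-\nabla P_0\|=\cO(1)$ by \eqref{eq:abel}.
\end{proof}

\subsection{The information in one call}

Call a set $\cR$ of nodes \emph{admissible at stage $t$} if it consists of all nodes of the earlier stages together with initial segments of the chains of stage $t$, containing at most $K/2$ nodes in total. For $i\in[N]$, form $\cR^i$ as follows. Add the next node of chain $(t,i)$, if there is one. If more than $K/2$ nodes of stage $t$ are then present, add the rest of the stage.

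For such a set $\cR'=\cR^i$, define $\cQ_{\cR'}$ by omitting the nodes outside $\cR'$ from the definition of $\cQ$, leaving their coordinates free. Define $\Psi_{\cR'}$ by omitting their $\chi$-terms and setting $x_v=0$ for $v\notin\cR'$.

\begin{lemma}\label{lem:one}
Let $\cR$ be admissible at stage $t$, let $w\in W_i$, and let $\cR':=\cR^i$. Suppose that $|x_v|<1/4$ for all $v\notin\cR$.
\begin{itemize}
\item[(a)] If $q\in\cQ$, then $q\in\cQ_{\cR'}$ and $\Psi(x,w,q)\le\Psi_{\cR'}(x,w,q)$.
\item[(b)] If $q\in\cQ_{\cR'}$ and $|q_v-\bar q_v|<\zeta$ for all $v\notin\cR'$, then $q\in\cQ$, and $\Psi$ and $\Psi_{\cR'}$ have the same value and $x$-gradient at $(x,w,q)$.
\end{itemize}
\end{lemma}

\begin{proof}
On the open set of such $x$, we have $S_t\le K/2$ and $S_s=0$ for $s>t$. There, neither $P_0$ nor any $\bar c_v$ with $v\in\cR'$ depends on the coordinates outside $\cR'$. We show that every omitted term $\chi(s_v,q_v)$ has $s_v\le-1/2$.

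If $v$ has depth one and stage greater than $t$, then $s_v\le c_v\le-3/4$. If $v\notin\cR'$ is in group $i$ and has depth greater than one, then $v'\notin\cR$, so $s_v=x_{v'}-x_v-1\le-1/2$. This covers \eqref{eq:repA}.

In \eqref{eq:repB}, there remain the nodes $(t,j,1)\notin\cR'$, which have $j\ne i$. Both the full and the truncated sum of $\chi$-terms vary by at most $2B$ as $u$ varies, because the weights $|q_v|$ in them add up to at most $2$. Both minimizations may therefore be restricted to $\|u-\sqrt\Lambda\,w\|\le2\sqrt B\le b$. Since $\|\sqrt\Lambda\,w-u_j\|\ge2b$, we have $g_j(u)=B$ on this ball. Hence $s_v=c_v-B\le-3/4$.

Statement (a) now follows from \eqref{eq:flat}. In (b), an omitted node of depth $l$ satisfies $-(3l+1)\zeta<q_v<-(3l-1)\zeta$. Thus $q_v$ is negative and lies below the lower bound on $q_{v'}$. So $q\in\cQ$, and the omitted terms vanish by \eqref{eq:flat}.
\end{proof}

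\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{A random instance.} Let $U,V\in\R^{d\times TK}$ be independent, uniformly distributed matrices with orthonormal columns indexed by the nodes. Let $h$ be the indicator of $X:=\mathbb B(0,\bar R)$, and define
\[
Y:=\{(w,y):w\in W,\ \|y\|\le2\sqrt\rho,\ \bar q+V^\top y\in\cQ\},\qquad
\Phi(x,(w,y)):=\Psi(U^\top x,w,\bar q+V^\top y).
\]
The initial points are $0$ and $(w_0,0)$ for a fixed $w_0\in W$. The diameter of $Y$ is at most $5\sqrt\rho$, and $p=P(U^\top\cdot)$ by Lemma~\ref{lem:rep}(a).

Consider an algorithm making $J\le(T-1)K/2$ calls, and fix its random seed. For each sequence $(i_1,\dots,i_J)\in[N]^J$, define a \emph{simulated run}. Put $\cR_0:=\emptyset$ and $\cR_k:=\cR_{k-1}^{i_k}$. Answer the $k$th call using $(\Psi_{\cR_k},\cQ_{\cR_k},W_{i_k})$ in place of $(\Psi,\cQ,W)$. The algorithm is extended arbitrarily to inconsistent answers. Completing a stage takes more than $K/2$ calls, so $\cR_J$ contains no node of stage $T$.

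In a simulated run, the $k$th query point $x^k$ depends only on the columns of $U,V$ indexed by $\cR_{k-1}$. This includes the output, which we denote by $x^{J+1}$. The answer $(w^k,y^k)$, if there is one, depends only on the columns indexed by $\cR_k$. Given a set of columns, any other column is uniform on a unit sphere in a subspace of dimension at least $d-TK$. Markov's inequality therefore gives
\[
\Pr\Big[|(U^\top x^k)_v|\ge\tfrac14\Big]\le\frac{16\bar R^2}{d-TK}\quad(v\notin\cR_{k-1}),\qquad
\Pr\Big[|(V^\top y^k)_v|\ge\zeta\Big]\le\frac{4\rho}{\zeta^2(d-TK)}\quad(v\notin\cR_k).
\]
The number of these events, over all simulated runs, is finite and independent of $d$. For large $d$, with probability at least $3/4$ none of them occurs.

In that case the true run is one of the simulated runs, as we show by induction. Suppose it agrees with one for $k-1$ calls. For each $i$, consider the simulated answer with $i_k=i$. By Lemma~\ref{lem:one}(a), the simulated problem is a relaxation of the true problem restricted to $w\in W_i$. By Lemma~\ref{lem:one}(b), its answer is feasible for the true problem, with the same value and gradient. It is hence the lexicographically first true maximizer with $w\in W_i$. If the simulated problem has no point of finite value, then neither has the restricted true problem. Since the sets $W_i$ cover $W$, the true answer is the simulated one for some $i$.

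Averaging over the seed, we find a fixed pair $(U,V)$ for which the output satisfies the hypothesis of Lemma~\ref{lem:hard}(b) with probability at least $3/4$.

\smallskip
\emph{Scaling.} Replace $\Phi$ by $\alpha\Phi(\cdot/\beta,\cdot/\gamma)$ and $(X,Y)$ by $(\beta X,\gamma Y)$, where
\[
\alpha:=\frac{16C_0\delta^2}{mK},\qquad\beta:=\frac{4C_0\delta}{mK^{3/2}},\qquad\gamma:=\frac{D_y}{5\sqrt\rho}.
\]
Then $\alpha/\beta=4\delta\sqrt K$ and $\beta K^{3/2}/8\ge\delta/m$. By Lemma~\ref{lem:hard}(b), the output fails to be $\delta$-stationary with probability at least $3/4$.

By Lemmas~\ref{lem:hard}(a) and~\ref{lem:rep}(c), the Lipschitz constants in (A2) and the initial gap are at most
\[
\frac{C_0\alpha}{K^2\beta^2}=m,\qquad\frac{C_0\alpha}{\beta\gamma}=\frac{20C_0\delta\sqrt N\rho}{D_y},\qquad40KT\alpha=\frac{640C_0T\delta^2}m,
\]
respectively. The first bound also gives $m$-weak convexity. Take $T:=\lfloor m\Delta/(640C_0\delta^2)\rfloor$ and $n_0:=n/(20C_0)$. For large $C_1$, we have $T\ge2$ and $n_0\ge1$. Then (A0)--(A3) hold whenever $\sqrt N\rho\le n_0$, and the complexity exceeds $(T-1)K/2\ge TK/4$.

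For (a), use \eqref{eq:repA} with $N':=\min\{N,\lfloor n_0^2\rfloor\}$ groups and $\rho:=\lfloor n_0/\sqrt{N'}\rfloor$. Condition (A4) holds with $m_y=0$, and $K\ge\sqrt{N'}\,n_0/2$.

For (b), use \eqref{eq:repB} with $K:=\lfloor\min\{n_0^2,(\kappa/C_1)^{r/2}\}\rfloor$, and let $\mathsf P$ project onto the variable $w$. By Lemma~\ref{lem:rep}(b), condition (A5) holds with the modulus
\[
\frac{\alpha\Lambda}{\gamma^2}=\cO\Big(\frac{K^{2/r}\delta^2}{mD_y^2}\Big)=\cO\Big(\frac{m_y}{C_1}\Big),
\]
which is at most $m_y$ for large $C_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C_*:=4C_1$. The hypotheses give $\bar n=n$, so Theorem~\ref{thm:upper}(a) and (b) supply both upper bounds. Theorem~\ref{thm:lower}(a) gives the first lower bound, because concave functions are $m_y$-weakly concave for every $m_y\ge0$. If $\kappa\ge C_*$, apply Theorem~\ref{thm:lower}(b) with $r=\lceil2\log_2n\rceil$. Then $(\kappa/C_1)^{r/2}\ge2^r\ge n^2$, which gives the second.
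\end{proof}

With $r=2$ and all other parameters fixed and positive, both $\kappa$ and $n^2$ are of order $\delta^{-2}$. Theorems~\ref{thm:upper}(a) and~\ref{thm:lower}(b) then give the complexity $\Theta(\delta^{-4})$ for two nonconcave directions.

The question in \cite{KM} can also be read as allowing \eqref{eq:res} only when it is a strongly concave problem. Above the threshold, the answer is then more negative still.

\begin{proposition}
Let $\min\{n,\kappa,m\Delta/\delta^2\}\ge C_1$, and allow \eqref{eq:res} only for $\lambda<1/m_y$. Then the randomized complexity under (A0)--(A4) with $N=1$ is infinite.
\end{proposition}

\begin{proof}
Use the same embedding and scaling with $T=K=1$ and without the variable $w$. For the single node $v$, set
\[
\Psi(x,q):=P_0(x)+\chi(c_v(x)-B,q)+B(q^+)^2,\qquad q\in[-4\zeta,1].
\]
The maximum over $q$ is attained at $0$ or $1$ and equals $P(x)$. The estimates of Lemma~\ref{lem:rep}(c) hold by the same proof, and $\Psi(x,\cdot)$ is $2B$-weakly concave with $2B\le\Lambda$. So the scaled instance belongs to the class.

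In unscaled variables, $\Psi$ vanishes on the set where $|x|<1/4$ and $|q-\bar q|<\zeta$. Run the algorithm against the zero function on the ball $\|y\|\le2$. For any finite budget and large $d$, with probability at least $3/4$ all queries, answers, and the output are mapped into this set. Each answer to \eqref{eq:res} is then a local maximizer of the true problem, and hence its unique global maximizer by strong concavity. The two runs thus coincide, and the output fails by Lemma~\ref{lem:hard}(b).
\end{proof}

\section{Concluding remarks}\label{sec:concl}

The results leave three gaps. First, the threshold for $\kappa$ is located only between the universal constants $1/24$ and $C_*$.

Second, for one nonconcave direction we prove the upper bound $\cO(\delta^{-18/5})$ but only the lower bound $\Omega(\delta^{-3})$. This is the only value of $r$ for which the exponent is undetermined.

Third, the bounds count oracle calls and are dimension-free. They do not include the cost of solving a nonconcave instance of \eqref{eq:res} or the auxiliary problem in step 1 of the ABB method, and faster methods may exist in low dimension. It would be useful to know whether the factor $\sqrt N$ can be attained with $\cO(1)$ resolvents of $h$ per call, or when the oracle does not name the active piece.

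\end{document}
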